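# The arithmetic of the reference interval in Fourier series based plug-in bandwidth selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fourier series based plug-in bandwidths for kernel density estimation require a reference interval containing the support of the density. We study how they depend on its length, taken fixed and larger than that of the support, when the number of terms is given by the unrestricted Kronmal–Tarter stopping rule. If the density has a square integrable second derivative, the bandwidth is consistent for all but countably many lengths. For Sobolev smoothness $s>2$, the best relative rate that can be guaranteed for almost every length is $(\log\log n/\log n)^{2(s-2)}$. In a class containing all twice continuously differentiable piecewise polynomial densities, we find the exact rate exponent at every length. This exponent can depend on Diophantine properties of the length. At the Beta(6,6) density, stopping at the first insignificant term gives a root-$n$ efficient bandwidth if and only if the length is a fraction with odd numerator. Within the same class, the cut-off frequency that globally minimizes Hart's criterion is asymptotically independent of the length.

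KEYWORDS: Bandwidth selection, kernel density estimation, Kronmal–Tarter rule, reference interval, Diophantine approximation.

AMS SUBJECT CLASSIFICATIONS: 62G07, 62G20, 11J83.

# 1 Introduction

Consider an independent sample $X_1,\dots,X_n$ from a density $f$ vanishing outside $[0,1]$, and the kernel estimator $(nh)^{-1}\sum_i K((x-X_i)/h)$. Throughout, $K$ is a bounded symmetric density with $\int|u|^5K(u)du<\infty$, and $h_0$ is a minimizer of the mean integrated square error (MISE). Put $\theta_r=\int (f^{(r)})^2$, $k_0=\int K^2$ and $k_j=\int u^jK(u)du$ for $j\ge1$. Direct plug-in selectors estimate the unknown quantities in the approximations to $h_0$ given by

$$h_1=c_{1,K}\theta_2^{-1/5}n^{-1/5},\qquad h_2=h_1+c_{2,K}\theta_2^{-8/5}\theta_3n^{-3/5},\tag{1}$$

where $c_{1,K}=k_0^{1/5}k_2^{-2/5}$ and $c_{2,K}=k_0^{3/5}k_2^{-11/5}k_4/20$ (Hall et al. 1991).

Tenreiro (2011) estimates $\theta_2$ and $\theta_3$ from the first $m$ terms of the Fourier series of $f$ on a reference interval $[a,b]$. He proves root-$n$ efficiency for smooth $f$ when the data-based value of $m$ lies between suitable powers of $n$, a condition he enforces by restricting the search. His lower bound equals 1 for all sample sizes up to $10^6$, so the behaviour of the unrestricted rules is of interest. Two such rules are described in his Section 3: the global minimizer and the first local minimizer of the criterion of Hart (1985). The latter is the classical stopping rule of Kronmal and Tarter (1968). His simulations, which use modified global minimizers, show little sensitivity to $[a,b]$.

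This paper asks whether the reference interval matters asymptotically. For the stopping rule it does. We identify exactly the intervals that give consistency and, for a large class of densities, the rate exponent attained with each interval.

Earlier positive results on rules that stop when the empirical characteristic function first becomes small assume that the true one decays in a prescribed way (Chiu 1991, Politis 2003). Without such assumptions these rules may fail. Diggle and Hall (1986) showed that the Kronmal–Tarter rule can perform poorly or be inconsistent, and Devroye (1994) gave densities for which Chiu's method is inconsistent. Global minimization (Hart 1985, Chiu 1992) and last-crossing rules (Duval and Kappus 2018) avoid the difficulty. We know of no exact rates for the stopping rule when the characteristic function has zeros, as it does for every symmetric beta density.

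Diophantine approximation is known to govern the rates of periodic boxcar deconvolution (Johnstone and Raimondo 2004). There the arithmetic is part of the model, whereas here it enters through a tuning constant.

Section 2 defines the selectors and treats general densities. Section 3 gives exact rates and compares the stopping rule with the global minimizer. Section 4 deals with symmetric beta mixtures. All proofs are in Section 5.

# 2 Plug-in bandwidths based on the stopping rule

Let $[a,b]\supset[0,1]$ be a fixed interval of length $L>1$, and let $\xi_\ell=2\pi\ell/L$. Denote by $\phi$ the characteristic function of $f$ and by $\tilde\phi$ that of the sample. The estimators of Laurent (1997) used by Tenreiro (2011) are

$$\hat\theta_{r,m}=\frac{n}{n-1}\,\frac2L\sum_{\ell=1}^m\xi_\ell^{2r}\big\{|\tilde\phi(\xi_\ell)|^2-1/n\big\}.$$

As in the latter paper, a value that is not positive is replaced by $V_{r,m}=(2/L)\sum_{\ell\le m}\xi_\ell^{2r}|\tilde\phi(\xi_\ell)|^2$. We write $\hat h_m$ for the bandwidth obtained by inserting $\hat\theta_{2,m}$ and $\hat\theta_{3,m}$ in $h_2$. It depends on $[a,b]$ only through $L$.

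For $0<\gamma\le1$, Hart's criterion is

$$\hat H_\gamma(m)=\frac mn-\gamma\,\frac{n+1}{n-1}\sum_{\ell=1}^m\big\{|\tilde\phi(\xi_\ell)|^2-1/n\big\}.$$

The rule that stops at the first run of $q$ insignificant terms is

$$\hat m_q=\min\big\{m\ge1:\ |\tilde\phi(\xi_{m+j})|^2\le 2/(n+1)\ \text{ for } j=1,\dots,q\big\},$$

so that $\hat m_1$ is the first local minimizer of $\hat H_1$. The minimum exists with probability tending to one, and the bandwidth may be defined arbitrarily otherwise. We study the relative error

$$\Delta_q=\hat h_{\hat m_q}/h_0-1 .$$

Put $\mu_q(m)=\max_{1\le j\le q}|\phi(\xi_{m+j})|$, and call $L$ *$q$-admissible* if $\mu_q(m)>0$ for all $m\ge1$. Since $\phi$ is entire, all but countably many lengths are $q$-admissible. Let $\mathcal S(s)$ be the set of densities vanishing outside $[0,1]$ with $\int|t|^{2s}|\phi(t)|^2dt<\infty$.

**Theorem 1.** *Let $q\ge1$ and, for $s>2$, let $\varepsilon_n=(\log\log n/\log n)^{2(s-2)}$.*

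*a)* Consistency. *If $f\in\mathcal S(2)$ and $L>1$, then $\Delta_q\xrightarrow{p}0$ if and only if $L$ is $q$-admissible.*

*b)* Rate for almost every length. *If $f\in\mathcal S(s)$ with $s>2$, then $\Delta_q=o_p(\varepsilon_n)$ for almost every $L>1$.*

*c)* Sharpness. *For every $s>2$ and every positive sequence $\delta_n\to0$, there is $f\in\mathcal S(s)$ such that $\Delta_q=O_p(\delta_n\varepsilon_n)$ holds for no $L>1$ and no $q\geq 1$.*

*Remark* 1. A search over a continuum of frequencies meets every real zero of $\phi$, whereas a lattice typically misses them all. This explains part a). Part c) shows that neither a favourable interval nor a longer run can guarantee a polynomial rate on $\mathcal S(s)$, however large $s$ is.

# 3 Exact rates of convergence

For $p\ge4$ and $J\geq1$, let $\mathcal A(p,J)$ be the set of densities vanishing outside $[0,1]$ such that

$$\phi(t)=t^{-p}\{\Pi(t)+o(1)\}\quad(t\to+\infty),\qquad \Pi(t)=\sum_{j=1}^Jd_je^{ix_jt},\tag{2}$$

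with distinct $x_j\in[0,1]$ and nonzero complex $d_j$. By integration by parts, this covers every piecewise polynomial density on $[0,1]$ that is twice continuously differentiable on $\mathbb R$. In that case $f^{(p-1)}$ is the first discontinuous derivative and $J$ is its number of jumps. All the test densities of Tenreiro (2011) are of this kind.

Define the rate exponent

$$\rho_q(L)=\sup\{\rho\in\,]0,1/2]:\ \Delta_q=O_p(n^{-\rho})\},\qquad\sup\emptyset=0,$$

and the lattice exponent

$$\lambda_q(L)=\limsup_{m\to\infty}\frac{-\log\mu_q(m)}{\log m}\in[p,\infty],$$

with the convention that $\lambda_q(L)=\infty$ when $L$ is not $q$-admissible. For $p>5$, a bandwidth $\hat h$ is called *efficient* if

$$\sqrt n\,(\hat h/h_0-1)\xrightarrow{d}N(0,\sigma^2(f)),\qquad\sigma^2(f)=\frac{4\,\mathrm{Var}\,f^{(4)}(X_1)}{25\,\theta_2^2}.$$

This variance is the lower bound of Fan and Marron (1992).

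**Theorem 2.** *Let $f\in\mathcal A(p,J)$, $q\ge1$ and $L>1$.*

*a)* Exact exponent. *We have*

$$\rho_q(L)=\min\Big\{\frac12,\ \frac{2p-5}{2\lambda_q(L)}\Big\}.$$

*b)* Efficiency. *Let $p>5$. The bandwidth $\hat h_{\hat m_q}$ is efficient if $\lambda_q(L)<2p-5$. It is not efficient if $\liminf_m m^{2p-5}\mu_q(m)<\infty$.*

*c)* Size of the lattice exponent. *For almost every $L$ we have $\lambda_q(L)\le p+J-1$. If $q\ge J$, then $\lambda_q(L)=p$ for every $q$-admissible $L$.*

*Remark* 2. The first bound in c) is attained when $q=1$. For the mean of $p\geq4$ independent uniform variables, $J=p+1$ and $|\phi(\xi_\ell)|\asymp\ell^{-p}\|\ell/(pL)\|^p$, where $\|\cdot\|$ is the distance to the nearest integer. Dirichlet's theorem gives $\lambda_1(L)\ge2p$ for every $L$. Hence $\rho_1(L)\le(2p-5)/(4p)<1/2$ for every reference interval, with equality for almost every $L$.

For comparison we give a lattice counterpart of the result of Chiu (1992) on globally selected cut-off frequencies.

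**Theorem 3.** *Let $f\in\mathcal A(p,J)$ and $A=\sum_j|d_j|^2$, and let $\hat m$ be the first global minimizer of $\hat H_\gamma$ over the positive integers. For every $L>1$,*

$$\xi_{\hat m}/(\gamma An)^{1/(2p)}\xrightarrow{p}1 .$$

*Moreover, $\hat h_{\hat m}/h_0-1=O_p(n^{-\rho})$ for all $\rho<\min\{1/2,(2p-5)/(2p)\}$, and $\hat h_{\hat m}$ is efficient if $p>5$.*

Thus the limiting cut-off frequency does not involve $L$, in agreement with the robustness reported by Tenreiro (2011). By Theorem 2, the stopping rule attains the same rates at every $q$-admissible length once $q\ge J$. For his test densities, $q=2$ is enough.

# 4 Symmetric beta mixtures

In this section $f$ is a finite mixture of beta densities with rational weights and integer shape parameters. We assume that it is symmetric about $1/2$ and that its smallest shape parameter is $p\ge4$. Then $f\in\mathcal A(p,2)$. Examples are densities #1, #5 and #7 ($p=4$) and #4 ($p=7$) of Tenreiro (2011). We call $L$ an *odd fraction* if it is rational and its numerator in lowest terms is odd.

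**Theorem 4.** *Let $f$ be as above and $L>1$.*

*a)* Individual lengths. *If $p$ is even and $L$ is an odd fraction, then $\lambda_1(L)=p$. In every other case $\liminf_m m^{p+1}\mu_1(m)<\infty$, so that $\lambda_1(L)\ge p+1$.*

*b)* Typical and exceptional lengths. *We have $\lambda_1(L)=p+1$ for almost every $L$. For $v\ge1$, the set $\{L:\lambda_1(L)\ge p+v\}$ has Hausdorff dimension $2/(1+v)$. The set $\{L:\lambda_1(L)=\infty\}$ contains a dense $G_\delta$ subset of $]1,\infty[$.*

Combining this with Theorems 1 and 2 gives the following description of $\hat h_{\hat m_1}$.

**Corollary 1.** *Under the same assumptions:*

*a) If $p=4$, then $\rho_1(L)=3/8$ for odd fractions. For all other lengths $\rho_1(L)\le3/10$, with equality almost everywhere.*

*b) If $p=6$, the bandwidth is efficient if and only if $L$ is an odd fraction.*

*c) If $p\ge7$, the lengths for which it is not efficient form a set of Hausdorff dimension $2/(p-4)$.*

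*d) For every $p\ge4$ and all $L$ in a dense $G_\delta$ set, it is consistent but has no polynomial rate.*

*Remark* 3. The interval $[-0.2,1.2]$ used by Tenreiro (2011) has length $7/5$, while $[-0.1,1.1]$ has length $6/5$. At the Beta(6,6) density, $\hat h_{\hat m_1}$ is efficient with the first interval and not with the second. At the Beta(4,4) density, the two intervals give different rate exponents. These statements are asymptotic, and the lower bounds behind them are obtained along subsequences of sample sizes.

# 5 Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $m$.

## 5.1 Preliminary results

Put $Z_\ell=\tilde\phi(\xi_\ell)-\phi(\xi_\ell)$, so that $\mathrm E|Z_\ell|^2\le1/n$, and define

$$T_r(m)=\frac2L\sum_{\ell>m}\xi_\ell^{2r}|\phi(\xi_\ell)|^2,\qquad S_r(m)=\frac4L\sum_{\ell\le m}\xi_\ell^{2r}\,\mathrm{Re}\big(\overline{\phi(\xi_\ell)}Z_\ell\big),$$

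$$Q(m)=m^4\sum_{\ell\le m}\big(|Z_\ell|^2+1/n\big).$$

The function $Q$ is increasing and $\mathrm EQ(m)\le2m^5/n$. We have $T_r(m)>0$ for every $m$, because a nonzero trigonometric polynomial cannot vanish on $[a,b]\setminus[0,1]$. Also $0\le V_{r,m}-\hat\theta_{r,m}\le Cm^{2r+1}/n$. For $r\in\{2,3\}$ with $\theta_r<\infty$, Parseval's identity therefore gives

$$\hat\theta_{r,m}-\theta_r=-T_r(m)+S_r(m)+R_r(m),\qquad|R_r(m)|\le Cm^{2r-4}Q(m).\tag{3}$$

**Lemma 1.** *a) If $M_n\le n$ and $(n/\log n)^{1/2}\min_{m\le M_n}\mu_q(m)\to\infty$, then $\mathrm P(\hat m_q>M_n)\to1$.*

*b) Suppose that, along a sequence of sample sizes, either $m_n\to\infty$ and $\sqrt n\,\mu_q(m_n)=O(1)$, or $m_n$ is constant and $\mu_q(m_n)=0$. Then $\liminf\mathrm P(\hat m_q\le m_n)>0$ along that sequence.*

*c) If $M_n\to\infty$ and $nT_0(M_n)=O(M_n)$, then $\mathrm P(\hat m_q\le2M_n)\to1$.*

**Proof:** Hoeffding's inequality gives $\max_{\ell\le n+q}|Z_\ell|=O_p((\log n/n)^{1/2})$, which proves a). Next,

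$$n\mathrm EZ_\ell\overline{Z_k}=\phi(\xi_{\ell-k})-\phi(\xi_\ell)\overline{\phi(\xi_k)},\qquad n\mathrm EZ_\ell Z_k=\phi(\xi_{\ell+k})-\phi(\xi_\ell)\phi(\xi_k).$$

Fix $N$, and take indices $m_n^1,\dots,m_n^N$ which tend to infinity together with their mutual distances. By the Riemann–Lebesgue lemma and Lindeberg's theorem, the vectors $\sqrt n(Z_{m_n^i+j})_{j\le q}$ converge jointly to $N$ independent copies of a circular complex Gaussian vector $\Gamma$ with covariance matrix $(\phi(\xi_{j-k}))_{j,k\le q}$. This matrix is positive definite because $X_1$ has a density. Hence, for every $B$,

$$\pi_B=\inf_{|z|_\infty\le B}\mathrm P(|z+\Gamma|_\infty<1)>0 .$$

Suppose that $\sqrt n\,\mu_q(m_n^i)\le B$ for all $i$. Passing to subsequences on which the numbers $\sqrt n\,\phi(\xi_{m_n^i+j})$ converge, and using $1/n\le2/(n+1)$, we get

$$\limsup\mathrm P\big(\hat m_q>\max_im_n^i\big)\le(1-\pi_B)^N.\tag{4}$$

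Taking $N=1$ proves the first case of b). The second case follows from the ordinary central limit theorem, since a centred Gaussian law charges every ball about the origin.

In c) we have $\sum_{M_n\le m<2M_n}n\mu_q(m)^2\le CM_n$, so at least half of these indices satisfy $n\mu_q(m)^2\le2C$. Choose $N$ of them with mutual distances tending to infinity, apply (4), and let $N\to\infty$. □

The next lemma is a version of the expansion of Hall et al. (1991) under weaker smoothness conditions.

**Lemma 2.** *If $f\in\mathcal S(2)$, then $h_0/h_1\to1$. If $f\in\mathcal S(s)$ with $s>2$, then $h_0/h_1-1=O(n^{-c})$. If $f\in\mathcal A(p,J)$, then $h_0/h_2-1=o(n^{-1/2})$.*

**Proof:** With $\kappa$ the Fourier transform of $K$, the MISE equals

$$\frac{k_0}{nh}-\frac1{2\pi n}\int\kappa(ht)^2|\phi(t)|^2dt+\frac1{2\pi}\int(1-\kappa(ht))^2|\phi(t)|^2dt .$$

The last term, the squared bias, is bounded away from zero when $h$ is. Hence minimizers exist for large $n$ and tend to zero. Setting the derivative equal to zero gives

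$$\frac{k_0}{nh_0^5}\big(1+O(h_0^3)\big)=\frac1{2\pi h_0^4}\int w(h_0t)|\phi(t)|^2dt,\qquad w(u)=-2u\kappa'(u)(1-\kappa(u)).$$

Here $|w(u)|\le k_2^2u^4$ everywhere, and $w(u)=k_2^2u^4-k_2k_4u^6/4+O(|u|^7)$ near zero. The right-hand side thus tends to $k_2^2\theta_2$ by dominated convergence. If $s>2$, it does so with error $O(h_0^{\min(2,2s-4)})$. If $f\in\mathcal A(p,J)$, then $\int|t|^{27/4}|\phi|^2<\infty$, and it equals $k_2^2\theta_2-k_2k_4\theta_3h_0^2/4+O(h_0^{11/4})$. Solving for $h_0$ proves the three claims. □

**Lemma 3.** *If $D\subset\,]0,\infty[$ has finite Lebesgue measure, then for almost every $L$ only finitely many $\xi_\ell$ belong to $D$.*

**Proof:** For each $u>0$,

$$\int_u^{2u}\sum_\ell I_D(\ell\omega)\,d\omega=\int_D\ \sum_{t/(2u)\le\ell\le t/u}\ell^{-1}\,dt\le2|D|.\qquad\square$$

## 5.2 Proof of Theorem 1

Write $\hat m=\hat m_q$ and let $f\in\mathcal S(s)$ with $s\ge2$. The function $xf(x)$ has the same Sobolev smoothness, and $|\phi(\xi_\ell)|^2\le C\int_{\xi_\ell}^{\xi_{\ell+1}}(|\phi|^2+|\phi'|^2)$. Hence $\sum_\ell\ell^{2s}|\phi(\xi_\ell)|^2<\infty$, so that $T_0(m)=o(m^{-2s})$ and $T_2(m)=o(m^{4-2s})$.

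Lemma 1c), with $M_n=\lceil\epsilon n^{1/(2s+1)}\rceil$ and $\epsilon>0$ arbitrary, shows that $\hat m=o_p(n^{1/(2s+1)})$. Therefore $Q(\hat m)=o_p(n^{5/(2s+1)-1})$. The Cauchy–Schwarz inequality gives $|S_2(m)|\le CQ(m)^{1/2}$, and we also have $0\le\hat\theta_{3,m}\le\xi_m^2V_{2,m}\leq Cm^2(1+Q(m))$.

Let $\eta_n$ stand for any term that is $o_p(1)$ when $s=2$ and $O_p(n^{-c})$ when $s>2$. By (3),

$$\hat\theta_{2,\hat m}=\theta_2-T_2(\hat m)+\eta_n,\qquad n^{-2/5}\hat\theta_{3,\hat m}=\eta_n .$$

The second term of $\hat h_m$ is nonnegative and $x\mapsto x^{-1/5}$ is convex. Lemma 2 therefore yields

$$\Delta_q\ge T_2(\hat m)/(5\theta_2)+\eta_n.\tag{5}$$

If $\hat m\xrightarrow{p}\infty$, it also yields

$$\Delta_q=O_p(1)\,T_2(\hat m)+\eta_n.\tag{6}$$

a) If $L$ is $q$-admissible, Lemma 1a) with $M_n$ constant gives $\hat m\xrightarrow{p}\infty$, and (6) proves consistency. If $\mu_q(m)=0$ for some $m$, Lemma 1b) shows that $T_2(\hat m)\ge T_2(m)>0$ with probability bounded away from zero. Then (5) excludes consistency.

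b) We use Cartan's minimum modulus theorem (Levin 1980; chap. I, Theorem 11). Let $g$ be holomorphic in $|z|\le2eR$ with $g(0)=1$, and let $0<\eta<3e/2$. Then

$$\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta|=2eR}|g(\zeta)|$$

for $|z|\le R$, outside discs whose radii sum to at most $4\eta R$.

Take $g=\phi$, which satisfies $|\phi(z)|\le e^{|z|}$, together with $R=2^j$ and $\eta=4^{-j}$ for $j\ge1$. This shows that $\log|\phi(t)|\ge-Ct\log t$ for all $t\ge2$ outside a set of finite measure. By Lemma 3, almost every $L$ has a constant $C_L$ such that

$$\mu_q(m)\ge\exp\{-C_Lm\log(m+1)\}\quad\text{for all }m\ge1.$$

Let $M_n=\lfloor\log n/(4C_L\log\log n)\rfloor$. For large $n$, this lower bound is at least $n^{-1/4}$ for all $m\le M_n$. By Lemma 1a), with probability tending to one $T_2(\hat m)\le T_2(M_n)=o(\varepsilon_n)$. The result follows from (6).

c) Choose inductively powers of two $N_j\ge2^j$ such that, with $\tau_j=2^{j+3}\pi N_j$ and $n_j=N_j^{N_j}$,

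$$N_{j+1}\ge\tau_j^2,\qquad\delta_{n_j}\le4^{-sj}.$$

Let $Y_j$ be $\pi/(2\tau_j)$ times a sum of $N_j$ symmetric random signs, all the signs being independent. Then $|Y_j|\le2^{-j-4}$, and $Y=\sum_{j\ge1}Y_j$ has characteristic function

$$\psi(t)=\prod_j\cos^{N_j}\big(\pi t/(2\tau_j)\big).$$

Let $t=2\tau_j+u$ with $|u|\le\pi$. For $i\le j$ the ratio $\tau_j/\tau_i$ is an integer. The product of the first $j$ factors thus has the same modulus at $t$ as at $u$, and this modulus is at least $\cos(\pi/16)$. The product of the remaining factors is at least

$$1-\frac{t^2}{2}\sum_{i>j}\mathrm{Var}\,Y_i\ \ge\ 1-\frac{9\tau_j^2}{2\cdot4^{5}N_{j+1}} .$$

Hence $|\psi(2\tau_j+u)|\ge1/2$.

Let $g$ be the convolution square of a smooth symmetric density supported in $[-1/8,1/8]$. Its Fourier transform is nonnegative, and is at least $\cos(\pi/4)$ on $[-\pi,\pi]$. Let $X$ be independent of $Y$, with density proportional to

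$$g(x)\Big\{1+\sum_j2^{-j}\tau_j^{-s}\cos(2\tau_jx)\Big\}.$$

The $j$th summand, multiplied by $g$, has Sobolev norm of order $s$ at most $C2^{-j}$. The density $f$ of $1/2+X+Y$ therefore belongs to $\mathcal S(s)$, and it satisfies $|\phi(2\tau_j+u)|\ge c\,2^{-j}\tau_j^{-s}$ for $|u|\le\pi$.

Now fix $L>1$ and $q$, and put $m_j=\lfloor L\tau_j/(2\pi)\rfloor$. For large $j$,

$$\mu_q(m_j)\le(\pi^2q/\tau_j)^{N_j}\le1/n_j .$$

By Lemma 1b), at sample size $n_j$ the event $\{\hat m\le m_j\}$ has probability bounded away from zero. Some $\xi_\ell$ lies within $\pi$ of $2\tau_j$, and $\varepsilon_{n_j}\sim N_j^{4-2s}$. Consequently

$$T_2(m_j)\ge c\,4^{-j}\tau_j^{4-2s}\ge c\,4^{j}\delta_{n_j}\varepsilon_{n_j}.$$

The middle term is at least a fixed negative power of $N_j$, so it dominates $\eta_{n_j}$. Inequality (5) completes the proof. □

## 5.3 Proof of Theorem 2

As $L>1$, the numbers $e^{2\pi ix_j/L}$ are distinct. Hence $\sum_{\ell\le m}|\Pi(\xi_\ell)|^2=Am+O(1)$, with $A=\sum_j|d_j|^2$. Partial summation in (2) gives

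$$T_r(m)\sim\frac{A\,\xi_m^{2r+1-2p}}{\pi(2p-2r-1)},\qquad r=0,2,3.\tag{7}$$

**Proposition 1.** *Let $f\in\mathcal A(p,J)$, and let $\hat m$ be any random sequence of positive integers with $\hat m\xrightarrow{p}\infty$ and $\hat m=o_p(n^{1/(2p)})$. Then*

$$\frac{\hat h_{\hat m}}{h_0}-1=\frac{1+o_p(1)}{5\theta_2}\,T_2(\hat m)+W_n,\tag{8}$$

*where $W_n=O_p(n^{-1/2}\log n)$ and, if $p>5$, $\sqrt n\,W_n\xrightarrow{d}N(0,\sigma^2(f))$. If $\hat m$ is $O_p(n^{1/(2p)})$ instead of $o_p(n^{1/(2p)})$, the same holds with $O_p(1)$ in place of $1+o_p(1)$.*

**Proof:** Choose a deterministic $M=o(n^{1/(2p)})$ with $\mathrm P(\hat m\le M)\to1$, and work on this event. By (7),

$$Q(\hat m)/T_2(\hat m)\le CM^{2p-5}Q(M)=O_p(M^{2p}/n)=o_p(1).$$

Put $U(m)=\sum_{\ell\le m}\ell^{4-p}|Z_\ell|$, so that $|S_r(m)|\le Cm^{2r-4}U(m)$ for $r=2,3$. There are three cases.

If $p<5$, then $U(\hat m)/T_2(\hat m)\le CM^{2p-5}U(M)=O_p(M^pn^{-1/2})=o_p(1)$.

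If $p=5$, then $U(M)=O_p(n^{-1/2}\log n)$.

If $p>5$, then $\sum_\ell\ell^{4-p}<\infty$. Hence $U(\infty)=O_p(n^{-1/2})$ and $S_2(\hat m)=S_2(\infty)+o_p(n^{-1/2})$. The absolutely convergent Fourier series of $f^{(4)}$ gives

$$S_2(\infty)=\frac2n\sum_{i=1}^n\{f^{(4)}(X_i)-\theta_2\}.$$

In every case $\hat\theta_{2,\hat m}\xrightarrow{p}\theta_2$. Since $n^{-2/5}M^2\to0$, (3) and (7) also give

$$n^{-2/5}(\hat\theta_{3,\hat m}-\theta_3)=o_p(1)\{T_2(\hat m)+U(\hat m)\}.$$

Finally, by (1),

$$\frac{\hat h_{\hat m}}{h_2}-1=-\frac{1+o_p(1)}{5\theta_2}(\hat\theta_{2,\hat m}-\theta_2)+O_p(n^{-2/5})(\hat\theta_{3,\hat m}-\theta_3).$$

Together with (3) and Lemma 2, this proves (8). For the last assertion take $M$ to be a large multiple of $n^{1/(2p)}$. The two ratios above are then $O_p(1)$. □

**Proof of Theorem 2:** In a) and b) we may assume, by Theorem 1a), that $L$ is $q$-admissible. Lemma 1 and (7) show that $\hat m_q\xrightarrow{p}\infty$ and $\hat m_q=o_p(n^{1/(2p)})$, so (8) applies.

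Let $\lambda>\lambda_q(L)$. Then $\mu_q(m)\ge cm^{-\lambda'}$ for some $\lambda'<\lambda$ and all $m$. Lemma 1a) gives $\hat m_q>n^{1/(2\lambda)}$ with probability tending to one, and so

$$T_2(\hat m_q)=O_p(n^{-(2p-5)/(2\lambda)}).$$

This proves the lower bound on $\rho_q(L)$ in a) and the first statement of b).

Conversely, suppose that $\mu_q(m_j)=O(m_j^{-\lambda})$ along a sequence $m_j\to\infty$, and take $n_j=\lfloor m_j^{2\lambda}\rfloor$. By Lemma 1b), at these sample sizes and with probability bounded away from zero,

$$T_2(\hat m_q)\ge T_2(m_j)\ge c\,n_j^{-(2p-5)/(2\lambda)}.\tag{9}$$

This applies whenever $2p-5<\lambda<\lambda_q(L)$, and the bound then dominates $W_{n_j}$. Part a) follows.

For the second statement of b), take $\lambda=2p-5$ in (9). The variable $D_n=\sqrt n(\Delta_q-W_n)$ is nonnegative with probability tending to one, and it does not tend to zero in probability. If the bandwidth were efficient, we would have

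$$\mathrm E\{\arctan(\sqrt nW_n+D_n)-\arctan(\sqrt nW_n)\}\to0 .$$

Since $\sqrt nW_n$ is tight, this would force $D_n\xrightarrow{p}0$, a contradiction.

c) The vector $(\Pi(\xi_{m+k}))_{1\le k\le J}$ is the image of $(d_je^{ix_j\xi_m})_{j\le J}$ under a fixed invertible Vandermonde matrix. Hence $\mu_q(m)\asymp m^{-p}$ for large $m$ when $q\ge J$. This proves the second claim, and also the first when $J=1$.

Let $J\ge2$. Choose Schwartz functions $\chi_k$ such that $\int\chi_k(u)e^{-iux}du=(ix)^k$ on $[0,1]$. Then $\phi^{(k)}=\phi*\chi_k$ and $\Pi^{(k)}=\Pi*\chi_k$. As $t^p|\phi(t-u)|\le C(1+|u|)^p$, dominated convergence gives $t^p\phi^{(k)}(t)-\Pi^{(k)}(t)\to0$. Invertibility of the matrix $((ix_j)^k)_{0\le k<J,\,j\le J}$ now shows that, for large $t$,

$$\max_{k<J}|\phi^{(k)}(t)|\ge ct^{-p},\qquad\max_{k\le J}|\phi^{(k)}(t)|\le Ct^{-p}.$$

For large $N$, the interval $[N,N+1]$ can therefore be cut into a bounded number of intervals, on each of which the real or imaginary part of some $\phi^{(k)}$ with $k<J$ has modulus at least $cN^{-p}$.

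A real function $g$ with $|g^{(k)}|\ge1$ on an interval, where $k\ge1$, satisfies $|\{|g|\le\delta\}|\le C_k\delta^{1/k}$ there (Carbery et al. 1999; section 2). For $v>J-1$, the set $\{t:|\phi(t)|\le t^{-p-v}\}$ thus meets $[N,N+1]$ in measure $O(N^{-v/(J-1)})$, which is summable. Lemma 3 gives $\lambda_q(L)\le\lambda_1(L)\le p+v$ almost everywhere. It remains to let $v$ decrease to $J-1$. □

## 5.4 Proof of Theorem 3

Put $N=n^{1/(2p)}$, $\gamma_n=\gamma(n+1)/(n-1)$ and

$$F(m)=n\sum_{\ell>m}|\phi(\xi_\ell)|^2,\quad G(m)=2n\sum_{\ell>m}\mathrm{Re}\big(\overline{\phi(\xi_\ell)}Z_\ell\big),\quad\Sigma(m)=n\sum_{\ell\le m}|Z_\ell|^2 .$$

Up to a term that does not depend on $m$,

$$n\hat H_\gamma(m)=m+\gamma_nF(m)+\gamma_n\{G(m)-\Sigma(m)+m\}.\tag{10}$$

By (7), $m+F(m)\ge c(m+N)$ for all $m\geq1$.

The variable $G(m)$ is a sum of $n$ independent, centred, uniformly bounded terms. Since $f$ is bounded, its variance is at most $CF(m)$. Hence $\mathrm EG(m)^4\le C\{F(m)^2+F(m)\}$, and

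$$\mathrm E\sup_m\Big(\frac{G(m)}{m+F(m)}\Big)^4\le C\sum_m(m+N)^{-2}\to0 .$$

Next, $\Sigma(m)=n^{-1}\sum_{i,j}D_m(X_i,X_j)$, where $D_m$ is the degenerate Hoeffding projection of $\sum_{\ell\le m}\cos(\xi_\ell(x-y))$. We have $D_m(x,x)=m+O(1)$ uniformly, because $\sum_\ell|\phi(\xi_\ell)|<\infty$. We also have $\mathrm ED_m(X_1,X_2)^2\le Cm$. Therefore $\mathrm E(\Sigma(m)-m)^2\le Cm$.

Chebyshev's inequality at the squares $m=j^2$, together with the monotonicity of $\Sigma$, gives $\sup_{m\ge\sqrt N}|\Sigma(m)/m-1|\xrightarrow{p}0$. Moreover $\Sigma(\lceil\sqrt N\rceil)=O_p(\sqrt N)$. It follows that $\sup_m|\Sigma(m)-m|/(m+N)\xrightarrow{p}0$.

The right-hand side of (10) is thus $\{m+\gamma F(m)\}(1+o_p(1))$, uniformly in $m$. In particular, a minimizer exists with probability tending to one. It tends to infinity in probability, since $F(m)\asymp n$ for fixed $m$.

Write $\xi_m=u(\gamma An)^{1/(2p)}$. By (7), as $m\to\infty$ and uniformly in $n$,

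$$m+\gamma F(m)\sim\frac L{2\pi}(\gamma An)^{1/(2p)}\Big\{u+\frac{u^{1-2p}}{2p-1}\Big\}.$$

The function in braces is strictly convex with its minimum at $u=1$, which proves the first assertion. The others follow from (7) and the last statement of Proposition 1. □

## 5.5 Proof of Theorem 4

On $[0,1]$, $f$ is a polynomial with rational coefficients and a zero of order exactly $p-1$ at the origin. Integration by parts and symmetry give the finite expansion

$$\phi(t)=\sum_{k\ge p-1}(i/t)^{k+1}f^{(k)}(0+)\{1-(-1)^ke^{it}\}.\tag{11}$$

Put $\beta=(p+1)/2$. It follows that $|\phi(2\pi x)|=c\,x^{-p}|\Psi(x)|$ for $x>0$, where $\Psi$ is real and

$$\Psi(x)=\sin(\pi(x-\beta))+O(1/x),\qquad\Psi'(x)=\pi\cos(\pi(x-\beta))+O(1/x).\tag{12}$$

a) We first show that every rational $L$ is $1$-admissible. For such $L$, (11) expresses $\phi(\xi_\ell)$ as a polynomial in $1/\pi$ with algebraic coefficients. If it vanished, the transcendence of $\pi$ would make every term vanish. All $k$ with $f^{(k)}(0+)\ne0$ would then have the same parity. But an even or odd polynomial that is symmetric about $1/2$ has period 2 and is constant, which $f$ is not.

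Let $L=u/w$ in lowest terms. If $p$ is even and $u$ is odd, then $\|\ell/L-\beta\|\ge1/(2u)$ for all $\ell$, and (12) gives $\lambda_1(L)=p$. If $p$ is odd, then $\|\ell/L-\beta\|=0$ at the multiples of $u$. If $p$ and $u$ are both even, the same holds at the odd multiples of $u/2$.

If $L$ is irrational, Chebyshev's theorem on inhomogeneous approximation (Hardy and Wright 1979; Theorem 440) gives

$$\|\ell/L-\beta\|<3/\ell\quad\text{for infinitely many }\ell\ge1.\tag{13}$$

In each of the last three cases, (12) gives $|\phi(\xi_\ell)|=O(\ell^{-p-1})$ along a subsequence.

b) By (12), the large zeros of $\Psi$ are $z_k=k+\beta+O(1/k)$, and $|\Psi(x)|\asymp\min_k|x-z_k|$ for large $x$. Let $\mathcal W_v$ be the set of $\alpha\in\,]0,1[$ such that

$$|\alpha-z_k/\ell|<\ell^{-1-v}$$

for infinitely many pairs $(\ell,k)$. If $1/L\in\mathcal W_v$, then $\lambda_1(L)\ge p+v$. Conversely, if $L$ is $1$-admissible and $\lambda_1(L)>p+v$, then $1/L\in\mathcal W_v$. The remaining lengths are countable. It therefore suffices to show that, for $v\ge1$, the set $\mathcal W_v$ is a dense $G_\delta$ of dimension $2/(1+v)$. The almost everywhere statement then follows from this and a).

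For each $N$, the union over $\ell\ge N$ of the defining intervals is open and dense in $]0,1[$. Hence $\mathcal W_v$ is a dense $G_\delta$.

For each $\ell$, only $O(\ell)$ of these intervals meet $]0,1[$. Since $\sum_\ell\ell^{1-(1+v)d}<\infty$ for $d>2/(1+v)$, the dimension is at most $2/(1+v)$.

For the lower bound we follow the proof of the Jarník–Besicovitch theorem by the mass transference principle (Beresnevich and Velani 2006; Theorems 2 and 3). Let $0<d<1$ and $r_i\to0$. The principle states that if almost every point of an interval lies within $r_i^d$ of $y_i$ for infinitely many $i$, then the points of that interval lying within $r_i$ of $y_i$ for infinitely many $i$ have infinite $d$-dimensional Hausdorff measure.

Take the centres $z_k/\ell$ that lie in $[0,1]$, the radii $\ell^{-1-v}$, and any $0<d<2/(1+v)$. By (13), every irrational $\alpha\in\,]0,1[$ satisfies

$$|\alpha-z_k/\ell|=O(\ell^{-2})=o(\ell^{-(1+v)d})$$

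along infinitely many pairs. The principle applies, and $\dim\mathcal W_v\ge d$. □
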